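# Two Alarm Clocks Are Turing Universal

Claude

*Autonomous unpublished manuscript*

Kilian and Siegelmann introduced alarm clock machines on the way to proving that sigmoidal neural networks are Turing universal. We determine how many clocks a universal machine needs: the answer is two. Moreover, the clocks can be identical, and need neither delays nor a central program. Each lengthens its own period by one whenever it rings, unless the other rang $s$ steps earlier for some $s$ in a fixed finite set $S$. For a suitable $S$, it is undecidable whether the two clocks ever ring together. The proof rests on the fact that two steadily slowing clocks perform trial division. We also show that four clocks simulate a Turing machine in time exponential in its space.

## 1. INTRODUCTION

We study very small alarm clock machines. Such a machine has $k$ clocks, each ringing periodically, and a control that remembers only which clocks rang in the last few steps. The control can postpone a clock's next alarm or lengthen its period. It cannot advance an alarm, shorten a period, or carry a state across a long silence.

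With two clocks there seems to be nowhere to keep a computation. There is only one phase difference, and the control can see it only when it is nearly zero. We show that universal computation nevertheless takes place under the following rule, whose only parameter is a finite set $S$ of positive integers.

> Whenever a clock rings, it adds one to its own period, unless the other clock rang exactly $s$ steps earlier for some $s\in S$. The machine halts when both clocks ring together.

### 1.1. Previous Work

Kilian and Siegelmann [4] defined the model and proved it universal, with $T$ Turing machine steps simulated in time $2^{O(T)}$. They simulate an adder machine, giving one clock to each adder, one to each control state, and one to each pair of these. Their control uses both delaying and lengthening. We know of no later work on the number of clocks.

Maass [5] stored stacks in the phase differences of oscillators inside larger networks of spiking neurons. Neary [7] located the boundary of universality for extended spiking neural P systems between three and four neurons. In those systems each neuron holds a counter and has its own list of rules.

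We borrow the coding of counters as prime exponents from Minsky [6], and the view of a program as a list of fractions from Conway [1, 2]. The connection between odd divisors and differences of triangular numbers is classical. That a lap around a growing circle multiplies the circumference by a rational number is familiar from the Josephus problem [8]. Our contribution is to make the rule above select and apply Conway's fractions.

### 1.2. The Results of This Paper

We construct a set $S$ for which the two-clock rule is Turing universal (Theorem 1). During the simulation the periods differ by a bounded amount, and one clock never uses the exception in the rule. Both the number of clocks and the set of operations are minimal: halting is decidable with one clock, and with any number of clocks if lengthening is forbidden (Theorem 2).

The two-clock simulation takes doubly exponential time, so it is slower than that of [4]. Four clocks are enough to improve on [4] in speed as well, replacing the running time in the exponent by the space used (Theorem 3).

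### 1.3. Techniques Used

A clock that always adds one to its period rings at the triangular numbers, up to a shift. For two such clocks, the difference $N$ of the shifts is conserved. The faster clock repeatedly overtakes the slower, and their relative speed $e$ drops by one each time. The lags seen during an overtaking reveal $N \bmod e$. The clocks thus try $e,e-1,e-2,\dots$ as divisors of $N$.

If the faster clock omits one lengthening, the speed rises by one and $N$ is multiplied by roughly $(e+1)/e$. A series of omissions taking the speed from $d$ to $d'$ therefore applies the fraction $d'/d$.

The difficulty is interference. Each fraction needs many elements of $S$, and these must be missed during all the laps in which nothing should happen. The lags of those laps form arithmetic progressions whose densities sum to more than one, so a union bound does not find room for $S$. We instead build $S$ one prime at a time, so that an unwanted hit would require a large divisor of a number that has only small ones in the relevant range.

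Section 2 describes the motion of the clocks. Section 3 expresses counter machines in terms of trial division. Section 4 constructs $S$ and proves universality. Section 5 treats other numbers of clocks, and Section 6 gives a consequence for integer recurrences.

## 2. SLOWING CLOCKS

We recall the model of [4]. An *alarm clock machine* $(F,k,c)$ takes as input a period $p_i\ge1$ and an alarm time $t_i\ge0$ for each of its $k$ clocks. At step $T=0,1,\dots$, every clock with $t_i=T$ rings, and its $t_i$ is increased by $p_i$. The function $F$ then inspects the alarms of the last $c$ steps, including step $T$, and chooses a set of actions:

- *delay*$(i)$ adds one to $t_i$;
- *lengthen*$(i)$ adds one to $p_i$;
- *halt* stops the machine.

If it sees no alarm, $F$ does nothing. In a legal run the ratios of the periods stay bounded. Note that lengthening does not move the alarm that is already scheduled.

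**Definition 2.1.** Let $m=\max S$. The machine $\mathscr A_S$ has two clocks, has $c=m+1$, and follows the rule of Section 1. A clock that rings without lengthening is said to *skip*.

We call clock 1 *fast* and clock 2 *slow*. We first study the *forced run*, in which the slow clock is forbidden to skip. On our inputs this will turn out to be the true run.

Put $\Delta(y)=y(y-1)/2$. After a shift of time, the slow clock rings at $\Delta(y)$ with period $y$, for all $y$ from its initial period on. Consider a fast alarm at time $t$ with period $x$, so that the next one is at $t+x$. Let $\Delta(y)\le t<\Delta(y+1)$. The *lag*, *speed* and *number* of this alarm are

$$s=t-\Delta(y),\qquad e=y-x,\qquad N=t-\Delta(x).$$

Since $\Delta(x+e)=\Delta(x)+ex+\Delta(e)$, they satisfy

$$s=N-ex-\Delta(e).\tag{1}$$

The machine halts exactly when the lag is $0$.

**Lemma 2.2.** *Suppose $s>0$, $x>2m$ and $1\le e<\min S$. At the next fast alarm, $(x,e,s,N)$ becomes*

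- (a) $(x,\ e+1,\ s-e,\ N+x)$ *if $s\in S$;*
- (b) $(x+1,\ e,\ s-e,\ N)$ *if $s\notin S$ and $s\ge e$;*
- (c) $(x+1,\ e-1,\ s+x,\ N)$ *if $s<e$.*

*Proof.* Slow alarms before $\Delta(y)$ lie at least $y-1>m$ steps in the past. So the fast clock skips if and only if $s\in S$. Its next alarm is at

$$t+x=\Delta(y+1)+(s-e)=\Delta(y)+(s+x).$$

The first expression gives the new lag if $s\ge e$, and the second gives it if $s<e$. The remaining entries follow from the definitions. ∎

We say that case (c) begins a new *lap*. A lap begins with a lag greater than $m$. Until a skip or a halt occurs, the lag then descends through the nonnegative members of the class $N-\Delta(e)$ modulo $e$.

## 3. SIMULATING COUNTERS WITH TRIAL DIVISION

Fix a universal counter machine with counters $v_1,\dots,v_r$. Its initial counters encode a Turing machine $M$ and an input $w$, and it halts if and only if $M$ halts on $w$. We may take it to simulate $T\ge|w|$ steps of $M$ in $2^{O(T)}$ steps, with counters of size $2^{O(T)}$ [3, 6]. Constants in such bounds may depend on $M$.

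Label its instructions $2,4,\dots,2n$, and let the label $0$ mean halt. Each instruction is one of the following:

- increment $v_i$ and go to $a'$;
- if $v_i>0$, decrement it and go to $a'$, and otherwise go to $a''$.

We add a counter $v_0$, never tested, which is incremented whenever a test finds zero. By inserting increments of $v_0$, we may assume that no instruction leads directly to itself.

### 3.1. Codes

Let $B$ be the set of even integers in $[-2n,2n]$, and put

$$K=3|B|=6n+3,\qquad C=\operatorname{lcm}(1,\dots,K).$$

Choose an integer $X>2C$ such that $(X,2X)$ contains distinct primes $\ell_0,\dots,\ell_r$. Choose a prime $J$ in $(4X,8X)$. Put

$$D=J\max_i\ell_i,\qquad L=\operatorname{lcm}(1,\dots,D).$$

Since $X>16$, for all $i,j$ we have

$$\ell_i<J<\ell_i^2<\ell_jJ\le D<\min(\ell_i^3,J^2).\tag{2}$$

A *code* for the counter values $v_0,\dots,v_r$ is any integer

$$Y=J^{\,j}\,L\prod_{i=0}^r\ell_i^{\,v_i-1},\qquad j\ge0.$$

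**Lemma 3.1.** *Let $Y$ be a code. Then $\ell_i^2\mid Y$ if and only if $v_i>0$. Every positive $e\le D$ that is not a multiple of any $\ell_i^2$ divides $Y$. For $J\le e\le D$ we have $\gcd(e,Y)>2C$.*

*Proof.* By (2), the exponent of $\ell_i$ in $L$ is $2$, so its exponent in $Y$ is $v_i+1$. Every other prime has at least the same exponent in $Y$ as in $L$. This gives the first two claims. For the third, $\gcd(e,Y)$ either equals $e$ or is a multiple of some $\ell_i$. ∎

### 3.2. Moves

A *move* is a quadruple $(a,d,d',a')$. It *leaves* label $a$, multiplies the code by $d'/d$, and enters label $a'$. We assign moves to instructions as follows.

| Instruction $a$ | Move | Factor |
|---|---|---|
| increment $v_i$ | $(a,\ J,\ \ell_iJ,\ a')$ | $\ell_i$ |
| test $v_i$, positive | $(a,\ \ell_i^2,\ \ell_iJ,\ a')$ | $J/\ell_i$ |
| test $v_i$, zero | $(a,\ J,\ \ell_0J,\ a'')$ | $\ell_0$ |

By Lemma 3.1, the correct move from a configuration $(a,Y)$ is the one leaving $a$ with the largest $d$ that divides $Y$. The next configuration has code $Yd'/d$.

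All the numbers $d,d'$ are odd. By (2), every $d'$ exceeds every $d$. Hence trial division downward from the $d'$ of one move finds the next move.

## 4. TWO CLOCKS ARE UNIVERSAL

**Theorem 1.** *There are a finite set $S$ and a recursive encoding $\mathrm{enc}$ such that $\mathscr A_S$ halts on $\mathrm{enc}(M,w)$ if and only if the Turing machine $M$ halts on $w$. On these inputs the periods differ by at most a constant, and the slow clock never skips. If $M$ halts within $T\ge|w|$ steps, then $\mathscr A_S$ halts within $2^{2^{O(T)}}$ steps.*

We represent a configuration $(a,Y)$ by the number $N=Y+\gamma_a$, where the integer $\gamma_a$ depends only on the label. To each move $(a,d,d',a')$ we attach its own sequence of integers

$$g_d=\gamma_a,\quad g_{d+1},\quad\dots,\quad g_{d'}=\gamma_{a'}.$$

The *stops* of the move are

$$s_e=(e+1)g_e-e\,g_{e+1}-\Delta(e),\qquad d\le e<d'.\tag{3}$$

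The set $S$ consists of the stops of all the moves. From (3),

$$s_{e+1}=s_e-e-(e+1)(g_{e+2}-2g_{e+1}+g_e).\tag{4}$$

**Lemma 4.1.** *These integers can be chosen with the following features.*

- *Feature 1. For every label, $\gamma_a\equiv a\pmod L$.*
- *Feature 2. For every move $(a,d,d',a')$, every stop $s_e$ of it, and every $b\in B$ with $(e,b)\ne(d,a)$, the number $s_e-b$ has no divisor in $(C,D]$.*
- *Feature 3. For every move, $s_d-a$ is divisible by $d$ and by every power of $2$ up to $D$. It is not divisible by any odd prime $\pi\le D$ with $\pi\nmid d$.*
- *Feature 4. For every move, the second differences of $(g_e)$ are nonnegative.*
- *Feature 5. All stops exceed $D$, and the intervals spanned by the stops of different moves are disjoint.*

*Proof.* Features 1–3 depend only on residues modulo $L$. We arrange them first, provisionally taking $\gamma_a=a$. We then obtain Features 4 and 5 by adding multiples of $L$.

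For a prime $\pi\le D$, let $Q_\pi$ be the least power of $\pi$ greater than $K$. Then $Q_\pi\le\max(K^2,\pi)\le D$, so $Q_\pi\mid L$. Also $\prod_\pi(Q_\pi/\pi)=C$. Fix a move. For Feature 2 it suffices that, for every prime $\pi\le D$,

$$s_e\not\equiv b\pmod{Q_\pi}\qquad\text{for all } b\in B \text{ and } d\le e<d' \text{ with }(e,b)\ne(d,a).\tag{5}$$

Indeed, every positive divisor of $s_e-b$ up to $D$ then divides $C$. By the Chinese remainder theorem, we may choose the unknowns $g_{d+1},\dots,g_{d'-1}$ separately at each prime.

*Odd primes.* Since $d$ and $d'$ are odd, (3) gives

$$s_d\equiv a\pmod d,\qquad s_{d'-1}\equiv a'-1\pmod{d'},$$

whatever the unknowns are. The primes dividing $dd'$ exceed $4n+1$, and $a'-1$ is odd. So (5) holds automatically for $s_d$ when $\pi\mid d$, and for $s_{d'-1}$ when $\pi\mid d'$. Set these two cases aside.

Choose the unknowns modulo $Q_\pi$ one at a time, leaving those whose index is divisible by $\pi$ until the end. In every remaining stop $s_e$, the unknown chosen last has a coefficient prime to $\pi$:

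- If $\pi\nmid e(e+1)$, both coefficients in (3) are prime to $\pi$.
- If $\pi\mid e$, then $e\ne d$. The last unknown is $g_e$, with coefficient $e+1$.
- If $\pi\mid e+1$, then $e+1\ne d'$. The last unknown is $g_{e+1}$, with coefficient $-e$.

We enforce (5) for each stop when its last unknown is chosen. An unknown occurs in two stops, so this excludes at most $2|B|<2Q_\pi/3$ of its values. If $\pi\nmid d$, Feature 3 also requires $s_d\not\equiv a\pmod\pi$. This excludes a further $Q_\pi/\pi\le Q_\pi/3$ values of $g_{d+1}$. A choice therefore always remains.

*The prime 2.* Work modulo the largest power of $2$ up to $D$, and set $g_{d+1}\equiv a-(d-1)/2$. Then (3) gives $s_d\equiv a$, which completes Feature 3. It also gives (5) for $s_d$, because $0<|a-b|\le4n<Q_2$ for $b\ne a$.

By (4), $s_{d+1}\equiv s_d-d\pmod 2$. So $s_{d+1}$ is odd and satisfies (5). For the stops with $e\ge d+2$, use the preceding procedure, choosing the unknowns of even index last. Each such stop contains exactly one of these unknowns, with an odd coefficient.

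*Convexity.* For each move, add $VL(e-d)(e-d')$ to $g_e$, where $V$ is a large integer. This preserves the end values and increases every second difference by $2VL$. Feature 4 follows.

*Separation.* Introduce an integer parameter $h_a$ for each label. To each move attach the linear form

$$u=\frac{d'h_a-d\,h_{a'}}{d'-d}.$$

Different moves have different forms. Indeed, $a\ne a'$, so the positive coefficient identifies both $a$ and the ratio $d'/d$. Two moves leaving the same label have ratios $J/\ell_i<8$ and $\ell_0>8$.

Choose the $h_a$ so that the forms take distinct values. The coefficients of each form sum to one, so adding a constant to all the $h_a$ makes these values positive as well.

Let $W$ be a large common multiple of the numbers $L(d'-d)$. For each move, add to $g_e$ the quantity

$$W\,\frac{(d'-e)h_a+(e-d)h_{a'}}{d'-d}.$$

This is a multiple of $L$ and is affine in $e$, so Features 1–4 are preserved. The end values become $\gamma_a=a+Wh_a$, consistently for all moves. By (3), every stop of the move increases by $Wu$. For large $W$, Feature 5 follows. ∎

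### 4.1. Selecting a Move

We next show that the lags of a configuration meet $S$ only where intended.

**Lemma 4.2.** *Let $a$ be a label, let $Y$ be a code, and let $J\le e\le D$. Let $R$ be the class of $Y+\gamma_a-\Delta(e)$ modulo $e$.*

1. *If $a\neq0$, then $0\notin R$.*
2. *For every $s\in S$, we have $-s\notin R$.*
3. *An element $s\in S$ lies in $R$ if and only if $e\mid Y$ and $s$ is the first stop $s_d$ of a move leaving $a$ with $d=e$.*

*Proof.* Let $z\in R$. By Feature 1, $2(z-a)\equiv2Y\pmod e$. Hence $\gcd(e,Y)$ divides $2(z-a)$. By Lemma 3.1,

$$z-a\ \text{ has a divisor in }(C,D].\tag{6}$$

For $z=0$ this forces $a=0$, since $a\le2n<C$.

For $z=-s$ it contradicts Feature 2 with $b=-a$. The exception in that feature does not apply, because moves leave only positive labels.

For $z=s\in S$, (6) and Feature 2 show that $s$ is the first stop $s_d$ of a move leaving $a$. We have

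$$s_d-a\equiv Y-\Delta(e)\pmod e.$$

Suppose $e$ is even. The largest power of $2$ dividing $e$ divides both $Y$ and $s_d-a$, but not $\Delta(e)$. This is impossible.

So $e$ is odd, and $s_d-a\equiv Y\pmod e$. Every prime factor of $e$ divides $Y$, and hence divides $s_d-a$. By Feature 3 it is the prime of which $d$ is a power. By (2), the only power of that prime in $[J,D]$ is $d$. Thus $e=d$, and $d\mid s_d-a$ gives $d\mid Y$.

Conversely, if $e=d$ divides $Y$, then $R$ is the class of $a$ modulo $d$, which contains $s_d$. ∎

### 4.2. Executing a Move

**Lemma 4.3.** *Let $(a,d,d',a')$ be a move, and let $d\mid Y$. Suppose a fast alarm has period greater than $2m$, speed $d$, number $Y+\gamma_a$ and lag $s_d$. Then the fast clock skips at the lags $s_d,\dots,s_{d'-1}$ in turn, all in the same lap. Its next alarm has speed $d'$, number $Yd'/d+\gamma_{a'}$, and lag in $(0,m]$.*

*Proof.* Suppose inductively that an alarm has speed $e$, number $eY/d+g_e$ and lag $s_e$. Comparing (1) with (3) shows that its period is

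$$x=Y/d+g_{e+1}-g_e.$$

By Lemma 2.2(a), the next alarm has speed $e+1$, lag $s_e-e>0$, and number

$$eY/d+g_e+x=(e+1)Y/d+g_{e+1}.$$

If $e+1=d'$, we are done. Otherwise, (4) and Feature 4 show that $s_{e+1}$ is obtained from $s_e-e$ by subtracting a nonnegative multiple of $e+1$. In particular, the stops of the move decrease. By Feature 5, no element of $S$ lies strictly between $s_{e+1}$ and $s_e$. So the lag descends to $s_{e+1}$ with the speed and number unchanged. ∎

### 4.3. Proof of Theorem 1

Say that a fast alarm *represents* $(a,Y)$ if its number is $Y+\gamma_a$, its speed is one of the $\ell_iJ$, its lag is in $(0,m]$, and its period exceeds $2m$.

*The encoding.* Let $a\ne0$ be the initial label. Take a code $Y$ for the initial counters, with the least power of $J$ for which

$$x=\frac{Y+\gamma_a-a-\Delta(D)}{D}>2m.$$

This is an integer, since $D$ divides $Y$, $L$ and $\Delta(D)$. The input is

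$$(p_1,t_1)=(x,a),\qquad(p_2,t_2)=(x+D,0).$$

The first fast alarm has speed $D$ and lag $a$. By (1), it represents $(a,Y)$.

*One instruction.* Suppose an alarm of the forced run represents $(a,Y)$ with $a\ne0$. Let $(a,d,d',a')$ be the correct move. The current speed exceeds $d$.

By Lemma 4.2, the lag meets neither $0$ nor $S$ at any speed above $d$. So these laps pass with the number unchanged. The lap of speed $d$ begins above $m$ and descends to $s_d$, the only element of $S$ in its class. By Lemma 4.3, the run reaches an alarm representing the next configuration $(a',Yd'/d)$. The speed stays in $[J,D]$ throughout, so Lemma 2.2 applies at every alarm.

*Halting.* Suppose an alarm represents $(0,Y)$. Its speed $e=\ell_iJ$ divides $Y$, $\gamma_0$ and $\Delta(e)$. By (1), its lag is a multiple of $e$. No move leaves the label $0$, so by Lemma 4.2 the lag descends to $0$ without a skip. Thus the forced run halts if and only if the counter machine does.

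*The forced run is the true run.* Suppose that a slow alarm of the forced run comes $s'\in S$ steps after a fast alarm. Let $x,y,e,s,N$ belong to that fast alarm. Since $s'\le m<y$, the slow alarm is the one at $\Delta(y+1)$, and $s=y-s'>m$.

The fast alarm therefore lies in a lap begun by Lemma 2.2(c), before any skip in that lap. Hence $N=Y+\gamma_a$ for some configuration $(a,Y)$, and $J\le e<D$. By (1),

$$-s'=s-x-e=N-(e+1)x-\Delta(e+1).$$

This contradicts Lemma 4.2(2) for the modulus $e+1$. So the rule never asks the slow clock to skip.

*Bounds.* The periods differ by at most $D+2$, so the run is legal. Each move multiplies $Y$ by less than $2X$. By (1), $x\le N$, so the elapsed time is $O(N^2)$. If the initial code is $Y_0$, then $\tau$ instructions take $Y_0^2\,2^{O(\tau)}$ steps. Both $\tau$ and $\log Y_0$ are $2^{O(T)}$. ∎

## 5. OTHER NUMBERS OF CLOCKS

**Theorem 2.** *An alarm clock machine has a decidable halting problem if it has only one clock, or if it never lengthens.*

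*Proof.* With one clock, nothing happens before the first alarm, so $t_1$ is irrelevant. If $p_1>c$, the control never sees two alarms at once, and the patterns it sees do not depend on $p_1$. Thus halting depends only on $\min(p_1,c+1)$.

Without lengthening, consider $t_i-T$ at the start of step $T$. A clock is delayed at most once per step, so this quantity never exceeds the larger of $p_i$ and the initial $t_i$. These quantities and the last $c$ steps of alarms determine the future. The run therefore halts or repeats a configuration. ∎

**Theorem 3.** *There is a universal alarm clock machine with four clocks, always of equal period, that halts within $2^{O(h)}$ steps whenever $M$ halts on $w$ using at most $h\ge|w|$ tape cells.*

*Proof.* We use the standard representation of a tape by bounded counters (cf. [3]). Consider a finite program with two counters $u,v\in[0,U]$. An instruction may test whether each counter equals $0$ or $U$. It then changes one counter by one, or increases $U$ by one.

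Store a word of $j$ bits as the value $u$, with $U=2^j$ and $v=0$. Each of the following takes $O(U)$ instructions.

- *Remove the first bit and append a chosen bit.* Transfer $u$ to $v$. Count $v$ down, incrementing $u$ twice for each unit. If $u$ reaches $U$, record that the first bit was $1$ and count $u$ back to $0$ before continuing. Finally add the new bit.
- *Prefix a zero.* Repeatedly increase $U$ once and $v$ twice until $v=U$. Then clear $v$. This doubles $U$.

With these operations the program runs a universal Turing machine on a circular tape. Both $U$ and the number of instructions are $2^{O(h)}$.

Let the program have states $1,\dots,q$. Take $c=3q$ and the common period $P=U+1$, padding the tape so that $P>c$. We execute one instruction at each alarm of clock 1, and maintain the following invariant. If clock 1 rings at time $T$ and the state is $\sigma$, then from time $T-q$ on, clocks 2, 3, 4 are set to ring at exactly the times congruent to

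$$T-\sigma,\qquad T-1-u,\qquad T-1-v\pmod P.$$

The initial alarm times $P,\ P-\sigma,\ P-1-u,\ P-1-v$ establish this.

The alarms in $[T-q,T]$ reveal $\sigma$ and all four tests. For example, $u=0$ exactly when clock 3 rang at $T-1$, and $u=U$ exactly when it rang at $T$. The control halts if the program does. Otherwise, let primes denote the values after the instruction. If $U'>U$, the control lengthens all clocks at step $T$. Starting at step $T$, it delays the four clocks on

$$q,\qquad q+\sigma-\sigma',\qquad q+u-u',\qquad q+v-v'$$

consecutive steps, respectively. If $U'>U$, a clock whose counter equals $U$ receives one more delay. All this takes at most $2q$ steps, during which $[T-q,T]$ remains in view. The control takes no other actions.

Clock 1 next rings at $T'=T+P+q$. Before the delays, the pending alarm of clock 3 is at $T+P-1-u$ if $u<U$, and at $T+P$ if $u=U$. In both cases the delays put it in the class $T'-1-u'$ modulo the new period $U'+1$. Clock 4 is treated identically, and clock 2 enters the class $T'-\sigma'$. Since $T'-q>T+2q$, the invariant is restored. Each instruction takes $O(U)$ steps. ∎

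## 6. DISCUSSION

In Theorem 1 the slow clock merely lists the triangular numbers. The result can therefore be stated without any machine.

**Corollary 6.1.** *There is a finite set $S$ of positive integers for which the following problem is undecidable. Given integers $u_0<u_1$, define*

$$u_{j+2}-2u_{j+1}+u_j=\begin{cases}0&\text{if } u_j-s \text{ is triangular for some } s\in S,\\[2pt] 1&\text{otherwise.}\end{cases}$$

*Does the sequence contain a triangular number?*

*Proof.* With the notation of Section 4.3, take $u_0=\Delta(x+D)+a$ and $u_1=u_0+x$. The triangular numbers below $\Delta(x+D)$ are more than $m$ behind $u_0$ and play no role. Up to its first triangular term, the sequence lists the fast alarms of the forced run. ∎

Our set $S$ is effectively constructible but very large, and we have not tried to reduce it. We also leave open whether two or three clocks can attain the speed of Theorem 3. For universality itself the answer is exact: two clocks are necessary and sufficient, and lengthening is the only operation they need.
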